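# BAYESIAN UPDATING METHODS WITHOUT INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The method of Duda, Hart, and Nilsson [1] multiplies the odds on a hypothesis by one likelihood ratio for each item of evidence. Johnson [4] proved that, among three or more mutually exclusive and exhaustive hypotheses, the independence assumptions behind the method allow no hypothesis to be updated by two items. The method can, however, be correct for dependent evidence. We show that Johnson's conclusion needs no independence assumption, provided that no single finding gives a hypothesis a probability above 1/2. For any number of finite-valued items, the computed probabilities then always sum to 1 if and only if there is no multiple updating. A counterexample shows that 1/2 cannot be replaced by a larger constant. We also prove two results that need no such bound. The first contains Johnson's theorem and shows that, in the absence of conclusive findings, independence is needed for only one hypothesis if the method is correct for the others. The second shows that positive multiplicative weights, however chosen, can produce probabilities that always sum to 1 only if there are fewer informative items than hypotheses.

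## BACKGROUND

Let $H_1,\dots,H_n$ be hypotheses with prior probabilities $p_i$, and let $X_1,\dots,X_m$ be items of evidence. Each item has finitely many values, called *findings*, all of positive probability. An evidence proposition is an item with two findings. Given a combination of findings $\mathbf x=(x_1,\dots,x_m)$, the method of Duda, Hart, and Nilsson [1] assigns to $H_i$ the *output*

$$q_i(\mathbf x)=\frac{p_i\prod_j P(x_j\mid H_i)}{p_i\prod_j P(x_j\mid H_i)+(1-p_i)\prod_j P(x_j\mid \overline H_i)}. \tag{1}$$

The output equals $P(H_i\mid\mathbf x)$ under the independence assumptions

$$P(\mathbf x\mid H_i)=\prod_j P(x_j\mid H_i),\qquad P(\mathbf x\mid \overline H_i)=\prod_j P(x_j\mid \overline H_i). \tag{2}$$

We say that $X_j$ *updates* $H_i$ if $P(H_i\mid x_j)\ne p_i$ for some $x_j$. A hypothesis is *multiply updated* if at least two items update it.

Pednault, Zucker, and Muresan [2] asserted that imposing (2) on more than two exclusive and exhaustive hypotheses excludes all updating. Glymour [3] disproved the assertion. Johnson [4], working with propositions, found the right conclusion: updating can occur, but multiple updating cannot. Heckerman [5] and Heckerman and Horvitz [6] connected (2) with the modularity of rules, and the latter used Johnson's theorem as an argument against modular systems. The theorem also appears, with the same independence assumptions, as Exercise 4.1 of Jaynes [7].

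These arguments all pass through (2). Yet (2) is not necessary for (1) to be correct, since dependence under $H_i$ can cancel dependence under $\overline H_i$, as Zhang [8] observed for the naive Bayes classifier. It is also well known that formulas based on odds generally require renormalization when there are more than two alternatives; see the survey by Allard, Comunian, and Renard [9]. That does not tell us whether suitable likelihoods and a suitable dependence could permit multiple updating. We know of no earlier result that excludes this for arbitrarily many items with arbitrary dependence.

Theorem 1 below excludes it whenever no single finding makes a hypothesis more probable than not. It uses only the requirement that the outputs sum to at least 1. Theorems 2 and 3 apply without the bound on single findings, and Theorem 2 includes Johnson's theorem. The counterexamples in the next section explain the conditions in these results.

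Here are the assumptions to which we shall refer. Throughout,

$$n>2,\qquad p_i>0,\qquad \sum_i p_i=1,\qquad P(H_iH_k)=0\quad(i\ne k). \tag{3}$$

The method is *correct* for $H_i$ if

$$q_i(\mathbf x)=P(H_i\mid\mathbf x)\quad\text{whenever }P(\mathbf x)>0. \tag{4}$$

If it is correct for every hypothesis and every combination has positive probability, then certainly

$$\sum_i q_i(\mathbf x)\ge 1\quad\text{for every combination }\mathbf x. \tag{5}$$

The bound on single findings for $H_i$ is

$$P(H_i\mid x_j)\le \tfrac12\quad\text{for all }j\text{ and }x_j. \tag{6}$$

Neither (5) nor (6) mentions the dependence among the items. Moreover, (6) allows several findings together to bring an output arbitrarily close to 1.

## COUNTEREXAMPLES

We first put (1) in a convenient form for two items $X,Y$. Suppressing the index $i$, write

$$s=P(H\mid x),\quad t=P(H\mid y),\quad a=s-p,\quad b=t-p,\quad v=p(1-p),\quad z=\frac{ab}{v}.$$

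The denominator of (1) is

$$P(x)P(y)\left[\frac{st}{p}+\frac{(1-s)(1-t)}{1-p}\right]=P(x)P(y)(1+z). \tag{7}$$

Thus $q=st/[p(1+z)]$. Multiplication by $1+z$ verifies the two further expressions

$$q=s+\frac{s(1-s)\,b}{v(1+z)}=s+t-p+(1-s-t)\frac{z}{1+z}. \tag{8}$$

In particular, the outputs sum to 1 at $(x,y)$ exactly when

$$\sum_i(1-s_i-t_i)\frac{z_i}{1+z_i}=0. \tag{9}$$

Our first example shows that correctness for a hypothesis is weaker than (2), even for propositions. Take $m\ge4$ propositions that all update $H$ and have positive product distributions under $H$ and $\overline H$. Since $2^m>2m+2$, some nonzero function $\varphi(\mathbf x)$ is orthogonal, under each of the two distributions, to the constant 1 and to the indicators of the $m$ propositions. Multiply both distributions by $1+\varepsilon\varphi$, with $\varepsilon\ne0$ small. The individual likelihoods and the posterior probabilities are unchanged. Hence (4) still holds for $H$, while both parts of (2) fail.

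The second example shows why (5) ranges over all combinations. Let $X$ and $Y$ take the values $-1,0,1$, with the following probabilities.

| $H_i$: | $H_1$ | $H_2$ | $H_3$ |
|---|---|---|---|
| $P(X=1,\,Y=0,\,H_i)$: | 5/48 | 3/48 | 4/48 |
| $P(X=0,\,Y=1,\,H_i)$: | 5/48 | 3/48 | 4/48 |
| $P(X=-1,\,Y=0,\,H_i)$: | 3/48 | 5/48 | 4/48 |
| $P(X=0,\,Y=-1,\,H_i)$: | 3/48 | 5/48 | 4/48 |

The finding 0 is uninformative, and (4) and (6) hold for all three hypotheses. Both items update $H_1$, but they never do so on the same occasion. At the impossible combination $(1,-1)$ the outputs sum to $91/93$.

Third, some restriction on single findings is unavoidable. Let $X$ name the true hypothesis, and let $Y$ be an informative proposition whose likelihoods lie strictly between 0 and 1. Every combination is possible, the method is correct for every hypothesis, and some hypothesis is updated by both items.

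Our last example shows that the constant in (6) is the largest for which (5) excludes multiple updating. We use five hypotheses and two propositions with findings $x,y=\pm1$. Put

$$s_i=p_i+\alpha_ix,\qquad t_i=p_i+\beta_iy,\qquad \sum_i\alpha_i=\sum_i\beta_i=0.$$

If these numbers are positive, they are the single-finding posteriors of the distribution $P(x,y,H_i)=s_it_i/(4p_i)$. Write $c_i=1-2p_i$ and $\zeta_i=\alpha_i\beta_i/v_i$, so that $z_i=\zeta_ixy$. Substituting $y=\pm x$ in (9), we see that the outputs always sum to 1 if, for both signs,

$$\sum_i\frac{\zeta_ic_i}{1\pm\zeta_i}=0,\qquad \sum_i\frac{\zeta_i(\alpha_i\pm\beta_i)}{1\pm\zeta_i}=0. \tag{10}$$

Let $\theta>0$ be small, and put $\zeta=\theta^4$ and $h=\theta^5$. We shall arrange that $(\zeta_1,\dots,\zeta_5)=(\zeta,h,-h,0,0)$. Define the priors by

$$c_1=-\frac{3\theta^2(1-\zeta^2)}{2(1-h^2)},\qquad c_2=\tfrac34(1+\theta),\qquad c_3=\tfrac34(1-\theta),\qquad p_4=p_5=\tfrac12\left(\tfrac34-p_1\right).$$

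They sum to 1. They also satisfy the first equation of (10) for both signs, because

$$\frac{hc_2}{1\pm h}-\frac{hc_3}{1\mp h}=\frac{3h(\theta\mp h)}{2(1-h^2)}=-\frac{\zeta c_1}{1\pm\zeta}.$$

Set $\alpha_1=\beta_1=\sqrt{v_1\zeta}$. For a parameter $u\in[\theta/4,\theta]$, define

$$\alpha_2-\beta_2=(1-h)u,\qquad \alpha_2+\beta_2=-\sqrt{(1-h)^2u^2+4v_2h},$$

$$\alpha_3-\beta_3=(1+h)u,\qquad \alpha_3+\beta_3=\sqrt{(1+h)^2u^2-4v_3h}.$$

Finally, put $\beta_4=\alpha_5=0$, and choose $\alpha_4$ and $\beta_5$ to make $\sum\alpha_i=\sum\beta_i=0$. The $\zeta_i$ now have the required values, and the second equation of (10) holds with the minus sign. With the plus sign it reads

$$\frac{\sqrt{(1-h)^2u^2+4v_2h}}{1+h}+\frac{\sqrt{(1+h)^2u^2-4v_3h}}{1-h}=\frac{2\theta\sqrt{v_1}}{1+\zeta}.$$

As $\theta\to0$, the right side is asymptotic to $\theta$. The left side is asymptotic to $\theta/2$ at $u=\theta/4$ and to $2\theta$ at $u=\theta$. By continuity there is a solution $u$ for every sufficiently small $\theta$.

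Both propositions update $H_1$, $H_2$, and $H_3$, and the outputs always sum to 1. All the $\alpha_i$ and $\beta_i$ tend to 0 with $\theta$, so the single-finding posteriors tend to $(\frac12,\frac18,\frac18,\frac18,\frac18)$. They are therefore eventually positive and below any prescribed constant greater than $\frac12$.

## IMPOSSIBILITY OF MULTIPLE UPDATING WITH DEPENDENT EVIDENCE

We measure the strength of $X_j$ as evidence about $H_i$ by

$$\Delta_{ij}=\tfrac12\sum_{x_j}\left|P(x_j\mid H_i)-P(x_j\mid\overline H_i)\right|.$$

This is positive exactly when $X_j$ updates $H_i$.

*Theorem 1.* Assume (3), and suppose that every multiply updated hypothesis satisfies (6). Then (5) holds if and only if no hypothesis is multiply updated, and in that case the outputs always sum to exactly 1.

If moreover $m=2$, and the bound $\frac12$ in (6) can be replaced by $c\le\frac12$ for these hypotheses, then some combination satisfies

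$$\sum_i q_i(\mathbf x)\le 1-16(1-2c)\sum_i p_i^2(1-p_i)^2\Delta_{i1}^2\Delta_{i2}^2. \tag{11}$$

*Proof.* An item that does not update $H_i$ cancels from (1). Hence, if $H_i$ is not multiply updated,

$$q_i(\mathbf x)=p_i+\sum_j\left[P(H_i\mid x_j)-p_i\right]. \tag{12}$$

When this is true of every hypothesis, summing over $i$ gives 1. For a multiply updated hypothesis, (6) makes each $P(x_j\mid\overline H_i)$ positive. Thus all outputs are defined at all combinations.

For the converse, we average the outputs with the weights $\prod_jP(x_j)$, and denote this average by $\mathbb E$. These weights need not be the actual joint distribution of the evidence. By (12), $\mathbb Eq_i=p_i$ if $H_i$ is not multiply updated. We shall prove that

$$\mathbb Eq_i<p_i\quad\text{if }H_i\text{ is multiply updated}. \tag{13}$$

Any multiple updating then gives $\mathbb E\sum_iq_i<1$, which contradicts (5). Fix a multiply updated hypothesis $H$ and drop its index.

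We begin with $m=2$. Under $\mathbb E$, the variables $a$ and $b$ are independent with mean zero, so $(1-s-t)z=(1-2p-a-b)ab/v$ has mean zero. Since $z/(1+z)=z-z^2/(1+z)$, equation (8) gives

$$p-\mathbb Eq=\mathbb E\left[(1-s-t)\frac{z^2}{1+z}\right].$$

The integrand is nonnegative, and it is positive where $a$ and $b$ are both negative. This proves (13) for two items. Furthermore, $\mathbb E|a|=2v\Delta_1$ and $\mathbb E|b|=2v\Delta_2$. By the Cauchy–Schwarz inequality,

$$\mathbb E\frac{z^2}{1+z}\ge\frac{(\mathbb E|z|)^2}{\mathbb E(1+z)}=16v^2\Delta_1^2\Delta_2^2.$$

Using $1-s-t\ge1-2c$ and summing over the hypotheses, we obtain (11).

The general case does not reduce to this one, since (5) concerns all $m$ items together, and the output from several items may exceed $\frac12$. Instead we deform the problem continuously until the prior odds are 1. Write

$$S(\rho)=\frac{\rho}{1+\rho},\qquad O(t)=\frac{t}{1-t},\qquad \omega_0=O(p),$$

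and let $T_j=P(H\mid X_j)$ and $L_j=O(T_j)/\omega_0$. Under $\mathbb E$ the $T_j$ are independent, lie in $[0,\frac12]$, and have mean $p$. At least two are nonconstant, so $0<\omega_0<1$. The $L_j$ are the likelihood ratios, and (13) becomes

$$\mathbb E\,S(\omega_0L_1\cdots L_m)<p. \tag{14}$$

*Step 1: reduction to two values.* We use the standard decomposition of a distribution into two-point distributions with the same mean. Let $\nu$ be the law of a nonconstant $T_j$. For each pair of its values $\alpha<p<\beta$, give the distribution on $\{\alpha,\beta\}$ with mean $p$ the weight

$$\frac{(\beta-\alpha)\nu(\alpha)\nu(\beta)}{\mathbb E\max(T_j-p,0)}.$$

Give the point mass at $p$ the weight $\nu(p)$. The resulting mixture is $\nu$.

Choose a component independently for each $j$. If at most one chosen component is nonconstant, the conditional value of the left side of (14) is $p$. With positive probability, at least two are nonconstant. Constant components have $L_j=1$ and may be omitted. It therefore suffices to prove (14) when $m\ge2$ and each $T_j$ takes exactly two values.

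*Step 2: deformation of one item.* Let $L$ be any variable with two values $0\le A<B$ and mean $M$. For $\ell\in\{A,B\}$ we have

$$\frac{(1+\rho A)(1+\rho B)}{1+\rho\ell}=1+\rho(A+B-\ell),\qquad \ell(A+B-\ell)=AB.$$

It follows that, for $\rho>0$,

$$O\big(\mathbb E\,S(\rho L)\big)=\frac{\rho(M+\rho AB)}{1+\rho(A+B-M)}. \tag{15}$$

Now let $L$ be one of the $L_j$, and put $\delta=M-1$ and $\kappa=\omega_0AB$. Strict convexity of $O$ gives $\delta>0$. We have $A<1$, and (6) gives $\omega_0B\le1$, so $0\le\kappa<1$. At $\rho=\omega_0$ the left side of (15) equals $\omega_0$. Consequently

$$A+B=1+\delta+\frac{\delta+\kappa}{\omega_0},\qquad AB=\frac{\kappa}{\omega_0}.$$

Keeping $\delta$ and $\kappa$ fixed, consider for each $\omega>0$ the polynomial

$$\ell^2-\left(1+\delta+\frac{\delta+\kappa}{\omega}\right)\ell+\frac{\kappa}{\omega}.$$

It is nonnegative at $\ell=0$, and at $\ell=1+\delta$ it has the negative value $-\delta(1+\delta+\kappa)/\omega$. It therefore has two distinct nonnegative roots, one on each side of $1+\delta$. Let $L(\omega)$ take these two values, with probabilities chosen to make its mean $1+\delta$. The values and probabilities depend smoothly on $\omega$ and continuously on $\kappa\ge0$, and $L(\omega_0)$ has the law of $L$.

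Set $F(\rho,\omega)=\mathbb E\,S(\rho L(\omega))$. By (15),

$$O\big(F(\rho,\omega)\big)=\rho\,\frac{1+\delta+\kappa\rho/\omega}{1+(\delta+\kappa)\rho/\omega}. \tag{16}$$

The right side is homogeneous of degree one in $(\rho,\omega)$, so Euler's identity gives

$$\rho\frac{\partial F}{\partial\rho}+\omega\frac{\partial F}{\partial\omega}=F-F^2.$$

Direct differentiation gives $\rho\,\partial F/\partial\rho=F-\mathbb E\big[S(\rho L(\omega))^2\big]$. Subtracting, we find that

$$\omega\frac{\partial F}{\partial\omega}=\operatorname{Var}S(\rho L(\omega)). \tag{17}$$

This also holds at $\rho=0$, where both sides vanish.

*Step 3: deformation of all items.* Take the $L_j(\omega)$ independent, with parameters $\delta_j,\kappa_j$, and define

$$Q=S\big(\omega L_1(\omega)\cdots L_m(\omega)\big),\qquad G(\omega)=\mathbb EQ.$$

Then $0<G<1$, and $G(\omega_0)$ is the left side of (14). Let $\operatorname{Var}_j$ denote the variance over $L_j(\omega)$ with the other variables held fixed. The chain rule and (17) give

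$$\omega G'=\mathbb E[Q(1-Q)]+\sum_j\mathbb E\operatorname{Var}_jQ=G(1-G)+R,$$

where

$$R(\omega)=\sum_j\mathbb E\operatorname{Var}_jQ-\operatorname{Var}Q.$$

The Efron–Stein inequality [10] says that $R\ge0$. We recall its proof for two-valued variables, since we need the case of equality. The products of the standardized variables over subsets $J\subseteq\{1,\dots,m\}$ form an orthonormal basis. If $Q$ has coefficients $\widehat Q(J)$ in this basis, then

$$R=\sum_{J\ne\emptyset}(|J|-1)\,\widehat Q(J)^2.$$

Thus $R\ge0$, with equality only if $Q$ is a sum of functions of one variable each. We conclude that

$$\frac{d}{d\omega}\log\frac{O(G(\omega))}{\omega}=\frac{R}{\omega G(1-G)}\ge0. \tag{18}$$

*Step 4: strictness.* We show that $R(\omega_0)>0$. Let $A_j<B_j$ be the values of $L_j$. If some $A_j$ is zero, renumber so that $A_1=0$, and fix $L_3,\dots,L_m$ at their upper values. Otherwise fix them at their lower values. Put $\rho=\omega_0L_3\cdots L_m>0$. The number $\rho^2A_1B_1A_2B_2$ is zero in the first case and at most $\kappa_1\kappa_2<1$ in the second.

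The pairs $(\rho A_1A_2,\rho B_1B_2)$ and $(\rho A_1B_2,\rho B_1A_2)$ both have this number as their product. Their sums differ by $\rho(B_1-A_1)(B_2-A_2)>0$. The identity

$$S(\xi)+S(\eta)=1-\frac{1-\xi\eta}{1+\xi+\eta+\xi\eta}$$

now shows that $S(\rho A_1A_2)+S(\rho B_1B_2)\ne S(\rho A_1B_2)+S(\rho B_1A_2)$. So $Q$ is not a sum of functions of one variable each, and $R(\omega_0)>0$. Since $R$ is continuous and $\omega_0<1$, integration of (18) yields

$$O(G(\omega_0))<\omega_0\,O(G(1)). \tag{19}$$

*Step 5: the endpoint.* It remains to show that $G(1)\le\frac12$. By continuity we may suppose that $0<\kappa_j<1$ for all $j$, so that every $L_j(1)$ is positive. For one item, (16) gives

$$O(F(\rho,1))\,O(F(1/\rho,1))=\frac{(1+\delta+\kappa\rho)(1+\delta+\kappa/\rho)}{(1+(\delta+\kappa)\rho)(1+(\delta+\kappa)/\rho)}.$$

The denominator minus the numerator is $\delta(1-\kappa)(\rho+1/\rho-2)\ge0$. Hence $F(\rho,1)+F(1/\rho,1)\le1$. Because $1-S(\xi)=S(1/\xi)$, this says that

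$$\mathbb E\,S(\rho L(1))\le\mathbb E\,S(\rho/L(1))\qquad\text{for all }\rho>0.$$

Apply this inequality to each item in turn, conditioning on the others. The result is

$$G(1)=\mathbb E\,S\Big(\prod_jL_j(1)\Big)\le\mathbb E\,S\Big(\prod_jL_j(1)^{-1}\Big)=1-G(1).$$

Thus $O(G(1))\le1$, and (19) gives $G(\omega_0)<p$. This proves (14) and the theorem. ∎

## UPDATING BY STRONGER EVIDENCE

Without (6), our last counterexample shows that (5) no longer suffices. Correctness does suffice for a large class of pairs of items, once we exclude conclusive findings such as those of the third example.

*Theorem 2.* Assume (3). Let $X,Y$ be items whose matrix of joint probabilities $P(x,y)$ has positive entries and rank at most 2. Suppose that each $H_i$ satisfies at least one of the following conditions for this pair:

(a) The independence assumptions (2) hold.

(b) The method is correct for $H_i$, and all $P(H_i\mid x)$ and $P(H_i\mid y)$ lie strictly between 0 and 1.

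Then no hypothesis is updated by both $X$ and $Y$.

The rank condition is automatic if either item is a proposition, or if (a) holds for even one hypothesis. Johnson's theorem follows by applying Theorem 2 to each pair of items, with (a) holding for every hypothesis. Positivity is then automatic too. Indeed, given $x$ and $y$, choose $i,i'$ with $P(x,H_i)>0$ and $P(y,H_{i'})>0$. For $k\notin\{i,i'\}$ we have $P(x,y\mid\overline H_k)=P(x\mid\overline H_k)P(y\mid\overline H_k)>0$. When both items are propositions, the passage from (b) to (a) is essentially the connection between modularity and independence described in [5, 6].

*Proof.* The columns of the matrix $P(x,y)-P(x)P(y)$ lie in the column space of $P(x,y)$, and each sums to zero. They therefore span a proper subspace of that column space, of dimension at most 1. So we can write

$$P(x,y)=P(x)P(y)\,[1+f(x)g(y)].$$

In case (a), equation (7) shows that $z_i=fg$. We claim that the same is true in case (b), provided that both items update $H_i$.

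Drop the index, and let $\mathbb E_X$ and $\mathbb E_Y$ denote averages over the two marginal distributions. Correctness gives $\sum_yP(y\mid x)(q-s)=0$. By (8), and since $0<s<1$,

$$\mathbb E_Y\frac{(1+fg)\,b}{1+z}=0\qquad\text{for every }x. \tag{20}$$

Using $1/(1+z)=1-z/(1+z)$ and $\mathbb E_Yb=0$, we can rewrite this as

$$f(x)\,\mathbb E_Y[gb]=\frac{a(x)}{v}\,\mathbb E_Y\frac{(1+fg)\,b^2}{1+z}.$$

The last average is positive, and $a$ is not identically zero, so $\mathbb E_Y[gb]\ne0$. Changing the signs of both $f$ and $g$ if necessary, we may suppose that $a$ and $f$ have the same sign everywhere, including the same zeros. Then $\mathbb E_X[fa]>0$. The corresponding equation with $X$ and $Y$ interchanged now shows that $b$ and $g$ also have the same sign everywhere.

Define positive functions $\phi=a/f$ where $f\ne0$, and $\psi=b/(vg)$ where $g\ne0$. Subtracting $\mathbb E_Yb=0$ from (20) and dividing by $f(x)$, we obtain

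$$\sum_{y:\,g(y)\ne0}\frac{P(y)g(y)b(y)}{1+z(x,y)}\,[1-\phi(x)\psi(y)]=0\qquad(f(x)\ne0).$$

The coefficients of the brackets are positive. At an $x$ that maximizes $\phi$, this gives $(\max\phi)(\min\psi)\le1$, with equality only if $\psi$ is constant. The corresponding equation at a $y$ that minimizes $\psi$ gives $(\max\phi)(\min\psi)\ge1$, with equality only if $\phi$ is constant. Hence both functions are constant and their product is 1. This proves the claim $z=fg$.

Let $U$ index the hypotheses updated by both items, and suppose that $U$ is nonempty. Then $fg$ is not identically zero, $z_i=fg$ for $i\in U$, and $z_i=0$ for $i\notin U$. The outputs are true posterior probabilities, so (9) holds and gives

$$|U|=\sum_{i\in U}s_i(x)+\sum_{i\in U}t_i(y)\qquad\text{whenever }f(x)g(y)\ne0. \tag{21}$$

The right side is at most 2. Since $n>2$, some index $k$ lies outside $U$. The hypothesis $H_k$ cannot satisfy (a), because $z_k\ne fg$. It therefore satisfies (b), so $s_k>0$ and the right side of (21) is less than 2. Thus $U$ consists of a single index $i$. But then (21) makes $s_i$ constant on the set where $f\ne0$. This is impossible, since $a_i=s_i-p_i$ is a nonzero multiple of $f$ and has mean zero. ∎

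Finally, one might try to repair the method by replacing the likelihood ratios with other positive weights. Even then, only a limited amount of evidence can be used. Write $\sigma(u)=S(e^u)$.

*Theorem 3.* Let $n>2$, and let

$$u_i(\mathbf x)=u_i^0+\sum_jw_{ij}(x_j),$$

where the $u_i^0$ and $w_{ij}(x_j)$ are arbitrary real numbers. If $\sum_i\sigma(u_i(\mathbf x))=1$ for every combination $\mathbf x$, then the vector $u(\mathbf x)$ depends on at most $n-1$ of the items.

*Proof.* We first show that, if $d\ne0$ and $\sum_i\sigma(u_i)=\sum_i\sigma(u_i+d_i)=1$, then

$$\sum_i\sigma'(u_i)\,d_i<0. \tag{22}$$

Define a smooth function $h(\tau)$ by requiring the numbers $r_i=\sigma(u_i+\tau d_i-h(\tau))$ to sum to 1. Then $h(0)=h(1)=0$. The derivatives $y_i=r_i'=r_i(1-r_i)(d_i-h')$ sum to zero. They do not all vanish, since otherwise $d$ would be a nonzero constant vector, contrary to the strict monotonicity of $\sigma$. A second differentiation gives

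$$h''\sum_ir_i(1-r_i)=\sum_i\frac{y_i^2}{r_i}-\sum_i\frac{y_i^2}{1-r_i}.$$

That the right side is nonnegative is the inequality behind Vontobel's concavity theorem for the Bethe entropy [11]. We prove the strict form that we need. Put $V=\sum_iy_i^2/r_i$. The Cauchy–Schwarz inequality, applied to $-y_i=\sum_{k\ne i}y_k$, gives

$$\frac{y_i^2}{1-r_i}\le V-\frac{y_i^2}{r_i},\qquad\text{that is,}\qquad \frac{y_i^2}{1-r_i}\le r_iV.$$

Equality requires $y_k/r_k$ to be the same for all $k\ne i$. Since $n>2$, equality for every $i$ would make all these ratios equal, and hence zero. Summing over $i$, we conclude that $h''>0$. Therefore $h'(0)<0$, which is (22).

Now suppose that $u(\mathbf x)$ depends on each of $X_1,\dots,X_k$. For each of these items choose a first and a second finding such that passing from the first to the second changes $u$ by a vector $d^{(j)}\ne0$. Fix the remaining items. At any of the resulting $2^k$ combinations, let $N$ be the positive vector with entries $\sigma'(u_i)$. By (22), $N\cdot d^{(j)}$ is negative if $X_j$ has its first finding and positive if it has its second. Thus every pattern of signs occurs.

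Suppose that $\sum_j\lambda_jd^{(j)}=\lambda_0(1,\dots,1)$, with $\lambda_1,\dots,\lambda_k$ not all zero. Taking the scalar product with an $N$ whose pattern agrees with the signs of the nonzero $\lambda_j$ gives $\lambda_0>0$. The opposite pattern gives $\lambda_0<0$. This contradiction shows that $d^{(1)},\dots,d^{(k)}$ and $(1,\dots,1)$ are linearly independent in $\mathbb R^n$. Hence $k\le n-1$. ∎

## DISCUSSION

Johnson's theorem leaves open a defense of the updating method: its independence assumptions may be false while its answers are right. Under (6), Theorem 1 removes that defense whenever all combinations of findings are possible. If two items bear on the same hypothesis, then at some combination the outputs sum to less than 1, and no joint distribution has those outputs as its posterior probabilities. For two items, (11) bounds the total error at that combination from below, using only the priors and likelihoods in the rule base.

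Condition (6) describes a natural setting for combining evidence, in which there are many competing hypotheses and no one observation makes any of them probable. In that setting a rule base satisfying (5) must assign disjoint groups of hypotheses to the informative items. Each group has at least two members, since probability gained by one hypothesis is lost by another. At most $\lfloor n/2\rfloor$ items can therefore be informative. Theorem 3 shows that, even with stronger findings and freely chosen positive weights, outputs that always sum to 1 can depend on at most $n-1$ items.

We have not settled every case outside (6). Our five-hypothesis example shows that $\frac12$ is the exact threshold in Theorem 1, but its outputs are not the true posterior probabilities. We do not know whether correctness alone excludes multiple updating when all $P(\mathbf x,H_i)$ are positive. For two items, a counterexample would have to violate (6), have a joint matrix of rank at least 3, and violate (2) for every hypothesis.

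None of these results restricts the rule that takes $P(H_i\mid\mathbf x)$ proportional to $p_i\prod_jP(x_j\mid H_i)$ and normalizes over the hypotheses. The difficulty comes from updating each hypothesis separately against its negation, and under (6) dependence among the items cannot remove it.
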